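\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sm}{\mathcal S_m}

\title{Sparsemax Robustness without the Threshold: Simple Proofs of Soundness and Per-Node Gradient Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite sampled trajectory, the robustness of a Signal Temporal Logic (STL) specification in negation normal form is a composition of minima and maxima. Damera, Matheu, Baras and Belta smooth these extrema with sparsemax operators and prove two theorems. First, if the predicates are exact or approximated from below with bounded error, the smoothed robustness is a lower bound with a known error budget. Second, at a node with $k$ tied extreme children and $N$ tied children a gap $\Delta>0$ away, the gradient weight on the $k$ children has a closed form. As $N$ grows with $k$, $\Delta$ and the node's worst-case error $\varepsilon$ fixed, this weight has a positive limit, whereas the log-sum-exp weight vanishes if $\Delta<\varepsilon$. We give simpler, self-contained proofs of both theorems at full strength. The lower bound comes from one pointwise comparison on the simplex. The sparsemax weight comes from one inequality, obtained by moving weight between two children and applied to a group and to its complement. The projection formula, its threshold and the analysis of its support are not needed. The same inequality gives the best possible bound on the weight at a node in terms of $k$, $N$, the gap and the smoothing parameter when the children are not tied.
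\end{abstract}

\section{Introduction}
Trajectory optimization under a signal temporal logic (STL) specification often relies on a smoothed version of the robustness, the real number whose sign records satisfaction~\cite{maler,donze}. A smoothing can mislead the solver in two ways. Its value can accept a trajectory that violates the specification, and its gradient can all but ignore the samples at which the violation occurs.

Consider a robot that briefly enters a forbidden region and then stands just outside it for a long time. The requirement to avoid the region is a minimum over a few violating samples and many harmless ones. The smoothed minimum should be negative, and the few samples should keep a share of its gradient however long the robot stands.

Damera, Matheu, Baras and Belta~\cite{damera} obtain both properties from a quadratically regularized maximum. Their proof of the gradient allocation writes the maximizer as a Euclidean projection and invokes the threshold formula for that projection. It solves for the threshold when all children have positive weight, determines when this solution is consistent, and treats the remaining regime separately. A second case analysis of the threshold handles children that are not tied. For soundness, they first establish error bands for the two operators and then propagate the bands by monotonicity and nonexpansiveness.

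The allocation theorem concerns only the total weight of a group of children, and we show that this total can be found without finding the maximizer. If the lower group held too much weight, moving a little from its heaviest member to the lightest member of the upper group would improve the objective. This argument never uses the sign of the gap. Exchanging the two groups therefore gives the opposite inequality, and with it the exact weight. Our contributions are as follows.

\noindent\textbf{1)~Soundness from one comparison.} We write both operators as extrema of a linear function minus a bounded nonnegative penalty. One inequality then proves the lower bound of~\cite[Theorem~1]{damera} on every finite evaluation graph whose leaves are approximated from below with bounded error (Theorem~\ref{thm:lower}). The error bands become a special case.

\noindent\textbf{2)~Gradient allocation from one transfer.} Lemma~\ref{lem:transfer}, used twice, gives the sparsemax weight of~\cite[Theorem~2]{damera} at a node whose children take two values (Theorem~\ref{thm:allocation}). Used once, it gives the bound of~\cite[Corollary~1]{damera} for any two groups separated by a gap, in a stronger form that is attained for all group sizes (Corollary~\ref{cor:gap}).

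\section{Related Work}
The log-sum-exp (LSE) robustness is due to~\cite{pant}, and a sound variant to~\cite{gilpin}. Error bounds are composed through a specification in~\cite{welikala}. The sparsemax lower extrema and the statements of our two theorems are those of~\cite{damera}. A sequel by the same authors~\cite{sequel} recalls the lower bound and uses the threshold for sparse differentiation. We keep from~\cite{damera} the induction over the graph and the direct calculations of the LSE weight and of the limits.

That a bounded penalty changes a maximum by a bounded amount is a basic principle of smoothing~\cite{nesterov}. Mensch and Blondel apply it to the simplex and to dynamic programs built from maxima~\cite[Lemma~1 and Proposition~2]{mensch}. We apply it to the penalty and the errors of the children together, at both kinds of node. The gradient formula of Proposition~\ref{prop:gradient} is a standard case of Danskin's theorem~\cite{danskin}, and we include the usual proof.

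Sparsemax was introduced by Martins and Astudillo~\cite{martins}. Their Proposition~2 already shows that tied maxima receive all the weight when the gap is large enough. It also bounds the difference of two weights, and its proof orders the weights by swapping two coordinates. Their Section~2.4 computes the case of two children. Two-level inputs with a large gap are treated for the entmax family in~\cite[Appendix~C]{vasylenko}.

Moving a small amount between two coordinates is classical in resource allocation, where the resulting first-order condition is known as Gibbs's lemma~\cite{danskin,patriksson}. Inequality~\eqref{eq:pair} below is that condition for a single pair, and we do not claim it as new. What we add is the choice of the pair by averaging and the use of a signed gap, which together remove the need to solve the optimality conditions.

\section{Problem Formulation}
\subsection{Specifications and their evaluation graphs}
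We consider STL specifications with bounded windows $I$ of sample offsets, in which negation is applied only to predicates. The robustness $\rho_t$ of a predicate or its negation is a real function of the state at sample $t$. Conjunction and disjunction take the minimum and the maximum of their operands. The operators $\mathbf G_I$ and $\mathbf F_I$ take the minimum and the maximum over the samples $t+I$, and
\[
\rho_t^{\phi\,\mathbf U_I\psi}
=\max_{j\in I}\,\min\bigl\{\rho^\psi_{t+j},\rho^\phi_t,\ldots,\rho^\phi_{t+j}\bigr\}.
\]
The robustness is thus the value at the root of an \emph{evaluation graph}, a finite acyclic graph in which each internal node $v$ takes the minimum or the maximum of its $m_v\ge1$ children $\mathrm{ch}(v)$. The proofs use nothing else about STL. We write $\rho_v$ for the exact value of a node and $\widetilde\rho_v$ for its value after smoothing.

\subsection{The two guarantees}
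\begin{definition}
A smoothed robustness $\widetilde\rho$ is a \emph{lower bound with budget} $B$ if $0\le\rho-\widetilde\rho\le B$ on all trajectories. At a node with smooth operator $\widetilde A$ and child values $z$, the \emph{weight} on a set $C$ of children is $\sum_{i\in C}\partial\widetilde A(z)/\partial z_i$.
\end{definition}
For a lower bound, $\widetilde\rho\ge0$ forces $\rho\ge0$. This implication is called \emph{soundness}. The requirements posed in~\cite{damera} can be stated as follows.

\begin{problem}
Smooth the two extrema so that
\begin{enumerate}
\item[(R1)] the result is a lower bound with a budget that can be computed without knowing the trajectory, and
\item[(R2)] at each node, $k$ extreme children that lead the $N$ others by a fixed gap have a weight with a positive lower bound independent of $N$, at a fixed worst-case error of the node.
\end{enumerate}
\end{problem}

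\section{Sparsemax Extrema without the Threshold}
\subsection{The operators as penalized extrema}
Let $\Sm=\{q\in\R^m:q\ge0,\ \sum_iq_i=1\}$, let $\|\cdot\|$ be the Euclidean norm, and let $x_+=\max\{x,0\}$. For $\gamma>0$ and $z\in\R^m$, put
\[
F_z(q)=q^\top z-\tfrac\gamma2\|q\|^2,\qquad
M_\gamma(z)=\max_{q\in\Sm}F_z(q).
\]
By compactness and strict concavity, $F_z$ has exactly one maximizer $p(z)$ on $\Sm$, the sparsemax of $z/\gamma$. The operators of~\cite{damera} are $Q^+_\gamma(z)=M_\gamma(z)+\gamma/(2m)$ and $Q^-_\gamma(z)=-M_\gamma(-z)-\gamma/2$. With the constants moved inside, they read
\begin{equation}
\begin{aligned}
Q^+_\gamma(z)&=\max_{q\in\Sm}\bigl[q^\top z-r^+(q)\bigr],\\
Q^-_\gamma(z)&=\min_{q\in\Sm}\bigl[q^\top z-r^-(q)\bigr],
\end{aligned}
\label{eq:penalized}
\end{equation}
where $r^+(q)=\frac\gamma2(\|q\|^2-\frac1m)$ and $r^-(q)=\frac\gamma2(1-\|q\|^2)$. On the simplex $1/m\le\|q\|^2\le1$, so
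\begin{equation}
0\le r^\pm(q)\le b_m(\gamma):=\tfrac\gamma2\bigl(1-\tfrac1m\bigr).
\label{eq:penalty}
\end{equation}

\begin{prop}[Gradients]
\label{prop:gradient}
The functions $Q^\pm_\gamma$ are continuously differentiable, and $\nabla Q^\pm_\gamma(z)=p(\pm z)$.
\end{prop}
\begin{proof}
If $z_n\to z$, every limit point of $p(z_n)$ maximizes $F_z$ and so equals $p(z)$. Since $\Sm$ is compact, $p$ is continuous. Evaluating each of $F_z$ and $F_{z+h}$ at the maximizer of the other gives
\[
p(z)^\top h\le M_\gamma(z+h)-M_\gamma(z)\le p(z+h)^\top h.
\]
Hence $\nabla M_\gamma=p$, and the claim follows.
\end{proof}

\subsection{The lower bound from one comparison}
Place $Q^+_{\gamma_v}$ at each maximum node $v$ and $Q^-_{\gamma_v}$ at each minimum node, with any parameters $\gamma_v>0$. Given tolerances $e_v\ge0$ at the leaves, the budget of~\cite{damera,welikala} is $B_v=e_v$ at a leaf and
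\begin{equation}
B_v=b_{m_v}(\gamma_v)+\max_{u\in\mathrm{ch}(v)}B_u
\label{eq:budget}
\end{equation}
at an internal node.

\begin{thm}[Lower bound]
\label{thm:lower}
If $0\le\rho_v-\widetilde\rho_v\le e_v$ at all leaves of an evaluation graph, then $0\le\rho_v-\widetilde\rho_v\le B_v$ at all of its nodes. Moreover, $B_v$ is the greatest cost of a path from $v$ to a leaf, where an internal node $u$ costs $b_{m_u}(\gamma_u)$ and a leaf $u$ costs $e_u$.
\end{thm}
\begin{proof}
We argue by induction from the leaves. Let $a$ and $\widetilde a$ be the vectors of exact and smoothed values of the children of $v$, and let $r$ be its penalty in~\eqref{eq:penalized}. For every $q$ in the simplex, the induction hypothesis and~\eqref{eq:penalty} give
\[
q^\top a-\bigl[q^\top\widetilde a-r(q)\bigr]
=q^\top(a-\widetilde a)+r(q)\in[0,B_v].
\]
The maxima over $q$ of the two functions on the left therefore differ by an amount in $[0,B_v]$, and so do their minima. According to the type of $v$, one of these differences is $\rho_v-\widetilde\rho_v$. The greatest path cost equals $B_v$ because it obeys the same recursion~\eqref{eq:budget}.
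\end{proof}

This is (R1). A temporal operator adds at most two nodes to a path, each of cost at most $\gamma_v/2$, whatever the length of its window. For one node over exact leaves, the theorem says that $Q^\pm_\gamma$ lies below its extremum by at most $b_m(\gamma)$. These are the error bands of~\cite[Proposition~1]{damera}.

\subsection{Gradient allocation from one transfer}
By Proposition~\ref{prop:gradient}, the weight of $Q^+_\gamma$ on a set of children is the sum of $p(z)$ over that set. The gap in the next lemma may have either sign.

\begin{lemma}[Transfer]
\label{lem:transfer}
Split the $m$ children into sets $C$ and $D$ of sizes $k\ge1$ and $N\ge1$. Let $\Delta\in\R$, and suppose that $z_i-z_j\ge\Delta$ for all $i\in C$ and $j\in D$. Then the weight $\ell$ of $Q^+_\gamma$ on $D$ satisfies
\begin{equation}
\ell\le\frac Nm\Bigl(1-\frac{k\Delta}\gamma\Bigr)_+.
\label{eq:transfer}
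\end{equation}
\end{lemma}
\begin{proof}
Write $p=p(z)$. Moving an amount $s\in(0,p_j]$ from a child $j$ to another child $i$ keeps $p$ in the simplex and changes $F_z$ by $s[z_i-z_j-\gamma(p_i-p_j)-\gamma s]$. The change cannot be positive, so letting $s\to0$ gives
\begin{equation}
z_i-z_j\le\gamma(p_i-p_j)\quad\text{whenever }p_j>0.
\label{eq:pair}
\end{equation}
We may assume $\ell>0$. By averaging, some $i\in C$ has $p_i\le(1-\ell)/k$ and some $j\in D$ has $p_j\ge\ell/N>0$. For this pair, \eqref{eq:pair} yields
\[
\frac\Delta\gamma\le\frac{1-\ell}k-\frac\ell N
=\frac1k\Bigl(1-\frac{m\ell}N\Bigr).
\]
Solving for $\ell$ proves~\eqref{eq:transfer}.
\end{proof}

The comparison in~\cite{damera} is with the sound LSE, whose maximum and minimum are, for $\beta>0$,
\[
\begin{aligned}
L^+_\beta(z)&=\tfrac1\beta\log\bigl(\tfrac1m\textstyle\sum_ie^{\beta z_i}\bigr),\\
L^-_\beta(z)&=-\tfrac1\beta\log\textstyle\sum_ie^{-\beta z_i}.
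\end{aligned}
\]
Their partial derivatives are $e^{\pm\beta z_i}/\sum_je^{\pm\beta z_j}$. A sum of $m$ positive terms lies between its largest term and $m$ times that term, so each operator is below its extremum by at most $(\log m)/\beta$. For $m\ge2$, the choice
\begin{equation}
\beta=\frac{\log m}\varepsilon,\qquad
\gamma=\frac{2\varepsilon}{1-1/m}
\label{eq:matching}
\end{equation}
makes this band and $b_m(\gamma)$ both equal to $\varepsilon>0$.

\begin{thm}[Gradient allocation]
\label{thm:allocation}
Let $k,N\ge1$, $m=k+N$ and $\Delta>0$. Suppose that the children of a maximum node take the value $0$ on a set $C$ of size $k$ and the value $-\Delta$ on its complement $D$ of size $N$. Then the weights $W_Q$ of $Q^+_\gamma$ and $W_L$ of $L^+_\beta$ on $C$ are
\begin{equation}
W_Q=\min\Bigl\{1,\frac km+\frac{kN\Delta}{m\gamma}\Bigr\},\quad
W_L=\frac k{k+Ne^{-\beta\Delta}},
\label{eq:weights}
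\end{equation}
and $W_Q=1$ exactly when $k\Delta\ge\gamma$. If $\beta$ and $\gamma$ follow~\eqref{eq:matching} and $N\to\infty$ while $k$, $\Delta$ and $\varepsilon$ stay fixed, then
\[
W_Q\to\min\Bigl\{1,\frac{k\Delta}{2\varepsilon}\Bigr\},\quad
W_L\to\begin{cases}
0,&\Delta<\varepsilon,\\
\frac k{k+1},&\Delta=\varepsilon,\\
1,&\Delta>\varepsilon.
\end{cases}
\]
All of this also holds for $Q^-_\gamma$ and $L^-_\beta$ at a minimum node with the values $0$ on $C$ and $\Delta$ on $D$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:transfer} applies to $(C,D,\Delta)$ and to $(D,C,-\Delta)$, and gives
\[
1-\frac Nm\Bigl(1-\frac{k\Delta}\gamma\Bigr)_+
\le W_Q\le
\frac km\Bigl(1+\frac{N\Delta}\gamma\Bigr)=:w.
\]
The left side is $\min\{1,w\}$ and $W_Q\le1$, so $W_Q$ equals the left side. That expression is $1$ exactly when $k\Delta\ge\gamma$, and it has the stated limit because $N/m\to1$ and $\gamma\to2\varepsilon$.

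Summing the partial derivatives of $L^+_\beta$ over $C$ gives $W_L$. Its three limits follow from $Ne^{-\beta\Delta}=Nm^{-\Delta/\varepsilon}\sim N^{1-\Delta/\varepsilon}$. Finally, the gradients of $Q^-_\gamma$ and $L^-_\beta$ at $-z$ are those of $Q^+_\gamma$ and $L^+_\beta$ at $z$.
\end{proof}

\begin{corollary}[Sharp weight under a gap]
\label{cor:gap}
At a maximum node, let each of $k\ge1$ children lie at least $\Delta>0$ above each of the $N\ge1$ others, the values being otherwise arbitrary. Then both weights on the $k$ children are at least their values in~\eqref{eq:weights}. In particular,
\begin{equation}
W_Q\ge1-\frac Nm\Bigl(1-\frac{k\Delta}\gamma\Bigr)_+
\ge\min\Bigl\{1,\frac{k\Delta}\gamma\Bigr\}.
\label{eq:gap}
\end{equation}
The same holds at a minimum node with the order reversed.
\end{corollary}
\begin{proof}
The first inequality in~\eqref{eq:gap} is Lemma~\ref{lem:transfer}, and the second uses $N\le m$. For the LSE, sum $e^{\beta z_j}\le e^{-\beta\Delta}e^{\beta z_i}$ over the $kN$ pairs of an upper child $i$ and a lower child $j$. This gives $k(1-W_L)\le Ne^{-\beta\Delta}W_L$, which is the claimed bound. Negating $z$ covers a minimum node.
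\end{proof}

Under~\eqref{eq:matching} we have $\gamma\le4\varepsilon$, so $W_Q\ge\min\{1,k\Delta/(4\varepsilon)\}$ for all $N$. This is (R2). The last expression in~\eqref{eq:gap} is the bound of~\cite[Corollary~1]{damera}. The middle one is strictly larger when $k\Delta<\gamma$, and Theorem~\ref{thm:allocation} shows that it is attained for all $k$, $N$, $\Delta$ and $\gamma$.

\begin{remark}[Full weight on unequal children]
The criterion for $W_Q=1$ in~\cite[Remark~1]{damera} also follows from~\eqref{eq:pair}. Let the children in $D$ equal $c$, let those in $C$ exceed $c$, and put $S=\sum_{i\in C}(z_i-c)$. If $p_j>0$ for some $j\in D$, then $z_i-c<\gamma p_i$ for all $i\in C$, so $S<\gamma$. If $p$ vanishes on $D$, then $z_i-c\ge\gamma p_i$ for all $i\in C$, by~\eqref{eq:pair} with the indices exchanged when $p_i>0$ and trivially otherwise, so $S\ge\gamma$. Thus $W_Q=1$ exactly when $S\ge\gamma$.
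\end{remark}

\section{Numerical Example}
The transfer can be followed by hand at a maximum node with $\gamma=1$ and $z=(0,0,-0.25,-0.25,-0.25)$. If the last three children held more than $0.3$, one of them would hold more than $0.1$, and one of the first two would hold less than $0.35$. The upper child would lead by $0.25$ in value and by less in weight, contrary to~\eqref{eq:pair}. If the last three held less than $0.3$, some upper child would lead some lower child by more than $0.25$ in weight, contrary to~\eqref{eq:pair} with the indices exchanged. Hence $W_Q=0.7$.

The first half of this argument survives raising the first two values or lowering the last three. All such inputs have $W_Q\ge0.7$, where the bound $\min\{1,k\Delta/\gamma\}$ guarantees $0.5$.

\section{Conclusion}
Both theorems of~\cite{damera} follow from the optimization problem that defines the operators, without a formula for its solution. Comparing two objectives pointwise gives the lower bound. Moving weight between two children gives the exact allocation for two levels and the sharp bound under a gap.

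The scope of the guarantees is that of~\cite{damera}. Soundness refers to the sampled trajectory, and the allocation refers to one node, whose contribution may still be reduced or removed by the nodes above it. The threshold remains a practical way to evaluate sparsemax, although neither proof requires it.

\begin{thebibliography}{99}
\bibitem{maler} O. Maler and D. Nickovic, ``Monitoring temporal properties of continuous signals,'' in \emph{Proc. FORMATS/FTRTFT}, 2004, pp. 152--166.

\bibitem{donze} A. Donz\'e and O. Maler, ``Robust satisfaction of temporal logic over real-valued signals,'' in \emph{Proc. FORMATS}, 2010, pp. 92--106.

\bibitem{damera} S. S. Damera, R. Matheu, J. S. Baras, and C. Belta, ``SparseMax-$\partial$STL: Sound robustness with horizon-independent gradient allocation for temporal logic trajectory optimization,'' arXiv:2610.23837, 2026.

\bibitem{pant} Y. V. Pant, H. Abbas, and R. Mangharam, ``Smooth operator: Control using the smooth robustness of temporal logic,'' in \emph{Proc. IEEE CCTA}, 2017, pp. 1235--1240.

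\bibitem{gilpin} Y. Gilpin, V. Kurtz, and H. Lin, ``A smooth robustness measure of signal temporal logic for symbolic control,'' \emph{IEEE Control Systems Letters}, vol. 5, no. 1, pp. 241--246, 2021.

\bibitem{welikala} S. Welikala, H. Lin, and P. J. Antsaklis, ``Smooth robustness measures for symbolic control via signal temporal logic,'' arXiv:2305.09116, 2023.

\bibitem{sequel} S. S. Damera, R. Matheu, J. S. Baras, and C. Belta, ``Specification-aware sparse differentiation: Planning under signal temporal logic with sparsemax robustness,'' arXiv:2611.29346, 2026.

\bibitem{nesterov} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Mathematical Programming}, vol. 103, no. 1, pp. 127--152, 2005.

\bibitem{mensch} A. Mensch and M. Blondel, ``Differentiable dynamic programming for structured prediction and attention,'' in \emph{Proc. ICML}, 2018, pp. 3462--3471.

\bibitem{danskin} J. M. Danskin, \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer, 1967.

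\bibitem{martins} A. F. T. Martins and R. F. Astudillo, ``From softmax to sparsemax: A sparse model of attention and multi-label classification,'' in \emph{Proc. ICML}, 2016, pp. 1614--1623.

\bibitem{vasylenko} P. Vasylenko, H. Pitorro, A. F. T. Martins, and M. Treviso, ``Long-context generalization with sparse attention,'' arXiv:2506.16640, 2025.

\bibitem{patriksson} M. Patriksson, ``A survey on the continuous nonlinear resource allocation problem,'' \emph{European Journal of Operational Research}, vol. 185, no. 1, pp. 1--46, 2008.
\end{thebibliography}

\end{document}
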